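# Optimal Sampling Distributions for Signal Reconstruction from Samples at Unknown Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of bandwidth $b$ can be estimated from $N$ noisy samples at known locations with mean squared error of order $b/N$. Recent work shows that estimation remains possible when only the ordering and the distribution of the locations are known, with error bounds that are smallest for the uniform distribution. In this work, we ask which distribution is actually best. Under uniform sampling the minimax error is of order $\min\{1,b^2/N\}$, so that $N\gg b^2$ samples are needed. We construct a density, uniformly close to $1$, under which the error is at most $b/N+b^3/N^{5/2}$ up to logarithmic factors. We also prove that no density bounded below by a fixed constant does better, apart from a factor $N^{o(1)}$. The best design therefore needs $b^{6/5+o(1)}$ samples, and once $N\ge b^{4/3}$, ignorance of the locations costs only logarithmic factors. The fine structure of the density encodes position, and this code can be read through the unknown signal wherever the signal varies enough for position to matter.

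## 1. Introduction

Classical sampling theory ties the number of samples to the bandwidth. A periodic signal of bandwidth $b$ has $2b+1$ degrees of freedom, and $N$ noisy equi-spaced samples determine it with squared error $\mathcal O(b/N)$. This requires the sample locations to be known, which is not the case for scattered location-unaware sensors or in unknown view tomography.

Kumar [2] showed that reconstruction is possible from the *ordering* of the locations alone, if they are drawn uniformly. Shah, Shah, Gurumoorthy and Rajwade [1] extended this to quasi-bandlimited (QBL) signals, imperfect ordering, and any known density $f\ge\zeta>0$. Their bound contains the factors $\zeta^{-2}$ and $\zeta^{-4}$, so a non-uniform density appears there only as a cost.

Once every known density is allowed, one can ask whether some density *helps*. The aims of this paper are: (*i*) to determine the minimax error under uniform sampling, as a baseline; (*ii*) to construct a density which lowers the required number of samples from $b^2$ to about $b^{6/5}$; and (*iii*) to prove that the resulting error exponents are optimal among all the densities admitted in [1]. To the best of our knowledge, this design problem has not been studied for ordered samples.

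## 2. Related Work and Preliminaries

In this section, we review reconstruction from samples at unknown locations, describe related ideas from communications, list the standard tools we need, and outline the approach.

### 2.1 Reconstruction from Samples at Unknown Locations

Algorithms for discrete-time signals sampled at unknown locations appear in [5]. Uniqueness when the locations obey a parametric constraint is studied in [6]. For ordered samples from $\mathrm{Uniform}(0,1)$, the error bound of [2] is $\mathcal O(b^3/N)$, and [3] obtains a $1/N$ decay at fixed bandwidth for locations generated by an unknown renewal process. With exact ordering, the leading term in [1] is $k_0^3/(N\zeta^4)$, where $k_0$ is the bandwidth of the reconstruction. The last three works all place the $i$th sample at the $i/N$ quantile of the distribution, whatever the observed values may be.

The closest work on design is that of Mallick and Kumar [4]. They consider *unordered* samples on a grid of $2b+1$ points and give the points different probabilities, so that a point can be recognized from how often its value occurs. They optimize these probabilities for their detector. Their guarantee concerns noiseless samples with distinct values on the grid, and asks for about $b^3\log b$ samples. Noise is treated by simulation.

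### 2.2 Synchronization by Known Patterns

Embedding a known pattern in order to track an accumulating position error is the idea behind watermark codes [7] and synchronization strings [8]. Pilot samples play a similar role in the compensation of clock jitter [9]. We borrow this idea. In our setting, however, nothing can be added to the signal and no sample value is known in advance. The pattern lies only in the density, and it reaches the data multiplied by the derivative of the unknown signal. We read it by energy detection [10], and the converse uses the second moment method from the theory of signal detection [11].

### 2.3 Standard Tools

We write $j=\sqrt{-1}$ and use the following facts.

**(T1)** [12] A trigonometric polynomial $p$ of period $1$ and degree $b$ satisfies $\|p'\|_\infty\le2\pi b\|p\|_\infty$ (Bernstein). An algebraic polynomial $p$ of degree $n$ satisfies $\sup_T|p'|\le 2n^2|T|^{-1}\sup_T|p|$ on any interval $T$ (Markov), and $\sup_{[0,1]}|p|\le(n+1)\|p\|_{L^2[0,1]}$.

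**(T2)** [13] If $Z$ is a centred Gaussian vector in $\mathbb R^n$ with covariance at most $vI$, then $\big|\|Z\|^2-\mathbb E\|Z\|^2\big|\le2v(\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$.

**(T3)** [14] Uniform order statistics $V_1<\dots<V_m$ satisfy $\max_i|V_i-i/m|\le x/\sqrt m$ with probability at least $1-2e^{-2x^2}$.

**(T4)** [15] The total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and is at most the Hellinger distance. The squared Hellinger distance is at most the $\chi^2$ divergence and is subadditive over products.

**(T5)** [15] If the data laws of two signals $g_0,g_1$ have $\mathrm{TV}\le1/2$, the minimax squared error is at least $\|g_0-g_1\|_2^2/16$ (Le Cam). Suppose that laws are indexed by $\{\pm1\}^n$, and that flipping coordinate $k$ changes the law by at most $\tau_k$ in total variation. Then the minimax Hamming error is at least $\frac12\sum_k(1-\tau_k)$ (Assouad).

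### 2.4 Overview of Approach in this Paper

The discussion in this subsection is heuristic. Let $F$ be the distribution function of the locations $t_i$. The *drift* $F(t_i)-i/N$ behaves like a Brownian bridge of size $N^{-1/2}$. For $N\ll b^2$, it displaces the samples by many Nyquist intervals.

Suppose that the density oscillates at frequencies somewhat above $b$, and that the frequencies present depend on the position. A signal with slope $A$ then acquires a ripple of amplitude about $A/b$ in the ordered data. The ripple lies outside the signal band, and its frequencies reveal the position.

The drift destroys the phase of the ripple after about $N^2/b^2$ samples. The data thus split into $b^2/N$ coherent pieces, each with signal-to-noise ratio $N^2A^2/b^4$. Adding their energies detects the ripple when
$$\frac{b^2}{N}\Big(\frac{N^2A^2}{b^4}\Big)^2\gg1,\qquad\text{that is,}\qquad A^2\gg \frac{b^3}{N^{3/2}} .$$
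Below this slope the drift goes uncorrected, at a cost of $A^2/N\le b^3/N^{5/2}$.

A proof has to meet three challenges: (*i*) a signal may concentrate its variation where the code is least informative; (*ii*) its high-frequency components may mask a weak ripple; (*iii*) the lower bound must cover every density, however irregular.

## 3. Choice of the Sampling Distribution

### 3.1 Problem Statement

Let $\mathcal B_b$ be the set of real signals $g(t)=\sum_{|k|\le b}a_ke^{j2\pi kt}$ with $\|g\|_\infty\le1$. The noise level $\sigma>0$ is fixed and known.

**(P0)** *Draw $N$ locations independently from a known density $f$ on $[0,1]$, and sort them as $t_1<\dots<t_N$. The locations are not observed. Given $y_i=g(t_i)+\varepsilon_i$ in this order, where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables independent of the locations, reconstruct $g\in\mathcal B_b$.*

The minimax error for (P0) is
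$$\mathcal R_{N,b}(f):=\inf_{\hat g}\sup_{g\in\mathcal B_b}\mathbb E\big[\|\hat g-g\|_2^2\big].$$

**(P1)** *Given $N$, $b$ and $\zeta\in(0,1)$, minimize $\mathcal R_{N,b}(f)$ over all densities $f\ge\zeta$.*

### 3.2 Error Bounds

The following results hold for all $N\ge2$ and $b\ge1$, and are proved in the supplemental material. The first is elementary and serves as the baseline.

**Theorem 1.** *For the uniform density, $\mathcal R_{N,b}(f)$ lies between two positive multiples of $\min\{1,b^2/N\}$. The multiples depend only on $\sigma$.*

**Theorem 2.** *There is a density $f$, depending on $N$ and $b$, with $\|f-1\|_\infty\le3/\log N$ and*
$$\mathcal R_{N,b}(f)\le C_\sigma(\log N)^{C}\Big(\frac bN+\frac{b^3}{N^{5/2}}\Big).$$
*Here $C$ is an absolute constant and $C_\sigma$ depends only on $\sigma$.*

**Theorem 3.** *For every $\zeta\in(0,1]$ and $\kappa>0$ there is $c=c(\sigma,\zeta,\kappa)>0$ such that every density $f\ge\zeta$ satisfies*
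$$\mathcal R_{N,b}(f)\ge c\,\min\Big\{1,\ \frac bN+N^{-\kappa}\frac{b^3}{N^{5/2}}\Big\}.$$

**Remarks:**

(*i*) **Solution of (P1):** For fixed $\sigma$ and $\zeta<1$, Theorems 2 and 3 give, uniformly in $b$,
$$\inf_{f\ge\zeta}\mathcal R_{N,b}(f)=N^{o(1)}\min\Big\{1,\frac bN+\frac{b^3}{N^{5/2}}\Big\}.$$

(*ii*) **Statistical consistency:** Let $N=b^a$ with $b\to\infty$. Uniform sampling is consistent only for $a>2$. The designed density is consistent for $a>6/5$, and no choice of densities $f\ge\zeta$ is consistent for $a<6/5$.

(*iii*) **Cost of unknown locations:** The lower bound $\min\{1,b/N\}$ holds even if the locations are revealed (Lemma 7). For $a\ge4/3$ it is attained without them, up to logarithmic factors. For $1<a<4/3$ a polynomial loss is unavoidable.

(*iv*) **Role of $\zeta$:** The designed density tends to $1$ uniformly, yet its error differs polynomially from that of the uniform density. Upper and lower bounds on $f$ therefore do not determine the achievable error.

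Table 1 summarizes the comparison.

| Setting | Squared error | Samples for consistency |
|---|---|---|
| Known locations | $b/N$ | $b$ |
| Unknown locations, upper bound of [2] | $b^3/N$ | $b^3$ |
| Unknown locations, uniform density (Theorem 1) | $b^2/N$ | $b^2$ |
| Unknown locations, best density (Theorems 2, 3) | $b/N+b^3/N^{5/2}$ | $b^{6/5}$ |

*Table 1: Errors at a fixed noise level, with factors $N^{o(1)}$ omitted.*

### 3.3 Quasi-bandlimited Signals

Following [1], fix $d_0,\gamma>0$, and consider the real signals with $\|g\|_\infty\le1$ and $|a_k|\le d_0e^{-\gamma|k|}$ for $|k|>b$.

**Corollary 1.** *Theorems 2 and 3 hold with this class in place of $\mathcal B_b$. The density and the constant $C_\sigma$ may now depend on $d_0$ and $\gamma$.*

In contrast to Theorem 1 of [1], the number of samples is not required to be exponentially large in $b$.

## 4. The Sampling Density and the Reconstruction Algorithm

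### 4.1 Parameters

In this section and Appendix A, there are $N+1$ samples indexed by $0,\dots,N$. We assume that $N$ is large, that $N$ and $b$ are powers of two, and that $b\le N^{5/6}$. The general case is reduced to this one in Appendix A.

Let $L$ be the power of two in $[\log N,2\log N)$, and set
$$h=\frac1{bL^{22}},\qquad \ell_0=L^{17}h,\qquad \ell_1=L^4\ell_0=\frac1{bL},\qquad \ell_c=\frac{Nh^2}{L^{46}},$$
$$M=L^2,\qquad\lambda=L^{17},\qquad\eta=L^{-14},\qquad \omega_m=\frac{2\pi m\lambda}{h}\quad(1\le m\le M).$$
Note that $Nh\ge N^{1/7}$. Up to powers of $L$, the lengths $h,\ell_0,\ell_1$ equal $1/b$, and $\ell_c$ equals the coherence length $N/b^2$.

Let $\mathcal S$ be the set of powers of two $s$ with $2\ell_0\le s\le L^2/\sqrt N$. It may be empty. For $s\in\mathcal S$, put
$$x_s=Ns^2/L^5,\qquad \ell(s)=\min\{s/2,\ell_c\}.$$
Then $\ell(s)\ge\ell_0$ and $\max\{\ell_1,32s\}\le x_s\le1/L$.

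### 4.2 The Density

The following lemma stores $M$ bits in an almost uniform distribution, in such a way that the bits do not interfere with each other.

**Lemma 1.** *For every $a\in\{0,1\}^M$ there is a smooth increasing bijection $\Phi_a$ of $[0,1]$ with $\Phi_a'=1+\mathcal O(L^{-8})$ such that*
$$\int_0^1e^{-j2\pi m\lambda\Phi_a(x)}p(x)\,dx=\eta\,a_m\int_0^1p(x)\,dx$$
*for all $1\le m\le M$ and all polynomials $p$ of degree at most $L$.*

Divide the quantile axis $u=F(t)$ into *cells* $[kh,(k+1)h]$. Give each pair $(s,c)\in\mathcal S\times\mathbb Z_{16}$ its own *tone* $m(s,c)\le M$. This tone is *on* in the cells contained in
$$[(c-1)s,(c+2)s]+16s\mathbb Z,$$
and *off* in the other cells. Unused tones are always off. Let $a(k)\in\{0,1\}^M$ record the tones that are on in cell $k$.

Also divide the quantile axis into *runs* of length $64\ell_0$, labelled $+$ and $-$ alternately. Define $0=\tau_0<\tau_1<\dots<\tau_{1/h}=1$ by $\tau_{k+1}-\tau_k=(1\pm1/L)h$, using the sign of the run that contains cell $k$. The distribution function is
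$$F(t)=kh+h\,\Phi_{a(k)}\Big(\frac{t-\tau_k}{\tau_{k+1}-\tau_k}\Big),\qquad \tau_k\le t\le\tau_{k+1}.$$
Its inverse $Q=F^{-1}$ satisfies
$$Q'=1\pm L^{-1}+\mathcal O(L^{-8})\quad\text{on a run of sign }\pm. \tag{1}$$
In particular, $\|f-1\|_\infty\le2/L$. The tones will expose large position errors, and the runs will expose small ones.

### 4.3 The Algorithm

Call a pair $(g,u)$ *admissible* if $g\in\mathcal B_b$, $0\le u_0\le\dots\le u_N\le1$, and the drift $D_i=u_i-i/N$ satisfies
$$|D_0|,|D_N|\le L^2/N,\qquad |D_i-D_{i'}|\le L^2\sqrt{|i-i'|}/N\quad\text{for all } i,i'. \tag{2}$$
Its *sample vector* is $H_i=g(Q(u_i))$.

We place index $i$ at the point $i/N$ of the *rank axis*, and write $i\in I$ for $i/N\in I$. For a dyadic interval $I$ of this axis with $|I|\ge\ell_0$, define
$$\varphi_{m,I}(x)=e^{-j\omega_mx}\min\Big\{1,\frac{\operatorname{dist}(x,\mathbb R\setminus I)}h\Big\},\qquad Z_{m,I}(y)=\sum_{i=0}^{N-1}\varphi_{m,I}(i/N)\,(y_{i+1}-y_i).$$

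A *test* consists of a pair $(s,c)$, a dyadic interval $J$ of length $x_s$, a power of two $\ell\in[\ell_0,\ell(s)]$, and an offset $\theta\in[-1,1]\cap N^{-1}\mathbb Z$. Its *energy* is
$$E(y)=\sum_I|Z_{m(s,c),I}(y)|^2,$$
summed over the dyadic $I=[x,x+\ell]\subset J$ with $\lfloor(x+\theta)/s\rfloor\equiv c\pmod{16}$. A vector $H$ *passes* the test if
$$\big|E(y)-\mathbb E[E(\varepsilon)]-E(H)\big|\le\tfrac12E(H)+L^2\sqrt{\ell x_s}/\ell_c. \tag{3}$$

The reconstruction has two steps.

1. **Denoising.** Group the admissible pairs by rounding the Fourier coefficients to multiples of $N^{-2}$, and the $u_i$ with $i/N\in h\mathbb Z$ to multiples of $1/N$. Fix one sample vector from each group. Let $\tilde H$ be the one nearest to $y$.
2. **Synchronization.** Call an admissible pair *accepted* if its sample vector passes every test and is within squared distance $bL^{24}$ of $\tilde H$. Output the signal $\hat g$ of the lexicographically first accepted pair, or $0$ if there is none. (The accepted pairs form a compact set.)

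## 5. Conclusion and Directions for Future Work

We have determined, up to a factor $N^{o(1)}$, the least worst-case error attainable from ordered noisy samples at unknown locations when the density $f\ge\zeta$ can be chosen. There are two transitions. Consistent reconstruction becomes possible near $N=b^{6/5}$, and the known-location rate is reached near $N=b^{4/3}$.

The results are information-theoretic. The algorithm is an exhaustive search, and the powers of $\log N$ are large and unoptimized, so we claim no gain at practical sample sizes. An efficient decoder would be of interest. It also remains open whether the factor $N^{-\kappa}$ in Theorem 3 can be removed, and whether that theorem holds without a lower bound on the density. Finally, we have assumed exact ordering and a single signal. The ordering errors of [1], and the tomographic setting in which many Fourier rings share the same angles, require further work.

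# Supplemental Material

## Appendix A. Proof of Theorem 2

We write $X\lesssim Y$ for $X\le C_\sigma L^CY$ with $C$ absolute. The symbol $\mathcal O$ hides no powers of $L$. Additive errors that are $\mathcal O(N^{-A})$ for every fixed $A$ are called *negligible*. They are only ever multiplied by fixed powers of $N$, and we omit them.

**Proof of Lemma 1.** Let $\mathcal P$ be the space of complex polynomials of degree at most $L$, with the norm of $L^2[0,1]$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. Put $\chi(x)=x(1-x)$ and $\mathcal Kp=\Pi(\chi p)$. By (T1), at most half of $\|p\|^2$ lies within distance $1/(4(L+1)^2)$ of the endpoints. Hence $\langle\mathcal Kp,p\rangle\ge cL^{-2}\|p\|^2$, and $\|\mathcal K^{-1}\|=\mathcal O(L^2)$.

For $z\in\mathcal P^M$ with $\max_m\|z_m\|\le L^{-11}$, set
$$V(x)=\chi(x)\sum_{m=1}^M\frac2m\operatorname{Re}\big(jz_m(x)e^{j2\pi m\lambda x}\big),\qquad\Phi(x)=x+\frac{V(x)}{2\pi\lambda}.$$
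Then $\Phi$ fixes $0$ and $1$. By (T1), $\Phi'=1+\mathcal O(L^{-8})$ and $M\|V\|_\infty=\mathcal O(L^{-7})$. Therefore
$$e^{-j2\pi m\lambda\Phi}=e^{-j2\pi m\lambda x}(1-jmV)+\mathcal O(L^{-14}).$$

The main term equals $\chi z_m$ plus a sum of terms $q(x)e^{j2\pi k\lambda x}$ with integers $k\ne0$, $\deg q\le L+2$, and $\sum\|q\|_\infty\le2$. Integration by parts and (T1) show that the projection of such a term has norm $\mathcal O(L^3/\lambda)\|q\|_\infty$. Thus
$$\Pi\big(e^{-j2\pi m\lambda\Phi}\big)=\mathcal Kz_m+r_m(z),\qquad\|r_m(z)\|=\mathcal O(L^{-14}),$$
with $r_m$ continuous.

The map $z\mapsto\big(\mathcal K^{-1}(\eta a_m-r_m(z))\big)_m$ has components of norm $\mathcal O(L^{-12})$, so it sends our compact convex set into itself. By Brouwer's theorem it has a fixed point. At this point $\Pi(e^{-j2\pi m\lambda\Phi})$ is the constant $\eta a_m$ for every $m$, as required. ∎

We next record two consequences of band-limitedness. Let $q$ be a signal in $\mathcal B_b$, a difference of two such signals, or the derivative of either. By (T1), on an interval of length at most $2\ell_1$, $q$ differs from its Taylor polynomial of degree $L$ by at most $4\pi b(4\pi/L)^{L+1}$, which is negligible. If $\ell_1/2\le|T|\le2\ell_1$, Markov's inequality therefore gives
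$$|q(t)-q(t')|\le\frac4{L^2}\,\frac{|t-t'|}{\ell_0}\,\sup_T|q|\qquad(t,t'\in T). \tag{4}$$
Also, applying Lemma 1 to the Taylor polynomial of $g'$ shows that $G=g\circ Q$ satisfies
$$\int_{kh}^{(k+1)h}e^{-j\omega_mu}\,dG(u)=\eta\,a_m(k)\int_{kh}^{(k+1)h}dG(u). \tag{5}$$

**Lemma 2.** *With probability at least $1-3N^{-2}$, the true pair $(g,(F(t_i))_i)$ is accepted.*

*Proof.* The $F(t_i)$ are uniform order statistics. The distance between two of them whose indices differ by $k$ is distributed as the $k$th smallest one. By binomial tail bounds, each inequality in (2) fails with probability at most $2e^{-cL^2}$. So the pair is admissible with probability at least $1-N^{-2}$. Condition on such locations, and let $H$ be the true sample vector.

There are $\exp(\mathcal O(bL^{23}))$ groups in Step 1. By (2) and (T1), two sample vectors from one group differ by $\mathcal O(bL^2\sqrt{h/N})$ in each coordinate. Hence the representative $H^\circ$ of the true group has $\|H^\circ-H\|^2\le b$. By a union bound, with probability at least $1-N^{-2}$ all representatives $H'$ satisfy
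$$\langle\varepsilon,H'-H^\circ\rangle\le\mathcal O\big(\sqrt{bL^{23}}\big)\|H'-H^\circ\|.$$
Since $\|\tilde H-H\|^2\le b+2\langle\varepsilon,\tilde H-H^\circ\rangle$, we get $\|\tilde H-H\|^2=\mathcal O(bL^{23})\le bL^{24}$.

Within one test, the variables $Z_{m,I}(\varepsilon)$ use disjoint sets of noise values. Summation by parts gives
$$\mathbb E|Z_{m,I}(\varepsilon)|^2\le\sigma^2\ell(\omega_m+1/h)^2/N\le v:=\sigma^2\ell/\ell_c.$$
There are at most $x_s/\ell$ intervals. By (T2) and a Gaussian tail bound, with probability at least $1-N^{-5}$ the left side of (3) is at most
$$\mathcal O\big(Lv\sqrt{x_s/\ell}\big)+\mathcal O\big(\sqrt{LvE(H)}\big)\le\tfrac12E(H)+\mathcal O\big(L\sqrt{\ell x_s}/\ell_c\big).$$
There are at most $N^3$ tests, so a union bound completes the proof. ∎

The rest of the argument is deterministic. Dyadic intervals of the rank axis of lengths $\ell_0$ and $\ell_1$ are called *blocks* and *patches*, respectively. Fix an admissible pair. For $I=[i/N,i'/N]$, write
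$$u(I)=[u_i,u_{i'}],\qquad\delta_I=H_{i'}-H_i,\qquad D_I=D_i.$$
If $|I|\ge h$, both $u(I)$ and $Q(u(I))$ have length $(1+o(1))|I|$. The definition of $\ell_c$ and (2) give
$$\omega_m|D_i-D_{i'}|\le2\pi L^{-2}\sqrt{|I|/\ell_c}. \tag{6}$$

For a block $B$, let $\mu_B=\sup_{Q(u(B))}|g'|$. For dyadic $J$ with $|J|\ge\ell_1$, put
$$A(J)=\sum_{B\subset J}\ell_0^2\mu_B^2,\qquad V_\ell(J)=\sum_{I\subset J\text{ dyadic},\ |I|=\ell}\delta_I^2.$$
Each patch has $L^4$ blocks. By (4), the block with the largest $\mu_B$ in a patch has $|\delta_B|\ge\ell_0\mu_B/4$. Hence
$$A(J)\le16L^4\,V_{\ell_0}(J). \tag{7}$$

**Lemma 3.** *Let $I$ be dyadic, with first block $B'$ and last block $B''$. Suppose that tone $m$ has the same state $a\in\{0,1\}$ in all cells meeting $u(I)$. Then*
$$Z_{m,I}(H)=\eta a\sum_{B\subset I}e^{j\omega_mD_B}\delta_B+\mathcal O\Big(h\mu_{B'}+h\mu_{B''}+\sqrt{\ell_0/\ell_c}\sum_{B\subset I}\ell_0\mu_B\Big).$$

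*Proof.* Put $x(u)=i/N$ on $[u_i,u_{i+1})$, so that $Z_{m,I}(H)=\int_{u(I)}\varphi_{m,I}(x(u))\,dG(u)$. Replace the trapezoidal factor by $1$, and discard the incomplete cells at the two ends. This costs $\mathcal O(h\mu_{B'}+h\mu_{B''})$, and leaves the integrand $e^{-j\omega_mu}e^{j\omega_m(u-x(u))}$.

Consider a complete cell, and any block $B$ for which $u(B)$ meets it. By (2) and (6), on this cell
$$e^{j\omega_m(u-x(u))}=e^{j\omega_mD_B}+\mathcal O\big(\sqrt{\ell_0/\ell_c}\big).$$
Replace this factor by one such constant on each cell, and apply (5). Then replace the constant by $e^{j\omega_mD_B}$ on each intersection of the cell with a set $u(B)$, and restore the two incomplete cells. The two replacements cost $\mathcal O(\sqrt{\ell_0/\ell_c})\int_{u(I)}|dG|$, and $\int_{u(B)}|dG|\le2\ell_0\mu_B$. ∎

From now on, $(g,u)$ and $(\hat g,\hat u)$ are two accepted pairs, and hats mark the quantities belonging to the second. Define
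$$e_i=\hat u_i-u_i,\qquad d_i=\hat H_i-H_i,\qquad\Gamma_i=G(\hat u_i)-G(u_i).$$
Then
$$(g-\hat g)(Q(\hat u_i))=\Gamma_i-d_i,\qquad\sum_id_i^2\lesssim b, \tag{8}$$
so it remains to bound $\sum_i\Gamma_i^2$. By (2), $|e_i|\le4L^2/\sqrt N$. Moreover, on any interval of length $3x_s$, each of $D$, $\hat D$ and $e$ varies by $\mathcal O(s/\sqrt L)=o(s)$.

The next lemma says that two accepted pairs can disagree about position only where the signal hardly varies.

**Lemma 4.** *Let $s\in\mathcal S$, and let $J$ be dyadic of length $x_s$, with $3.5s\le|e_i|\le9s$ for all $i\in J$. Then*
$$A(J)+\max_{\ell_0\le\ell\le\ell(s)}V_\ell(J)\lesssim\sqrt{\ell(s)\,x_s}/\ell_c.$$

*Proof.* Choose an offset $\theta$ with $|D_i-\theta|\le s/4$ on $J$. For a dyadic $I=[x,x+\ell]\subset J$ with $\ell_0\le\ell\le\ell(s)$, let $c=\lfloor(x+\theta)/s\rfloor$ and $m(I)=m(s,c\bmod16)$. Then
$$u(I)\subset[(c-\tfrac14)s,(c+\tfrac74)s],$$
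where tone $m(I)$ is on. The sign of $e$ is constant on $J$. So $\hat u(I)$ lies in $[(c+3.25)s,(c+10.75)s]$ or in $[(c-9.25)s,(c-1.75)s]$, where this tone is off.

Both vectors pass (3), so every test has $E(H)\le3E(\hat H)+4L^2\sqrt{\ell x_s}/\ell_c$. Sum this over the sixteen residues $c$. Apply Lemma 3 with $a=1$ to $H$ and with $a=0$ to $\hat H$, and bound the error terms by the Cauchy–Schwarz inequality. With
$$W_\ell=\sum_{I\subset J,\ |I|=\ell}\Big|\sum_{B\subset I}e^{j\omega_{m(I)}D_B}\delta_B\Big|^2,$$
we obtain
$$\eta^2W_\ell\le\mathcal O\big(L^{-34}+\ell/\ell_c\big)\big(A(J)+\hat A(J)\big)+\mathcal O\big(L^2\sqrt{\ell x_s}/\ell_c\big). \tag{9}$$

First take $\ell=\ell_0$. Here $W_{\ell_0}=V_{\ell_0}(J)$, so by (7) the left side is at least $L^{-32}A(J)/16$. Also $\ell_0/\ell_c\le L^{-34}$. The same inequality holds with the two pairs exchanged. Adding the two inequalities and absorbing the first term on the right gives
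$$A(J)+\hat A(J)\lesssim\sqrt{\ell_0x_s}/\ell_c.$$
Substituting this in (9) shows that $W_\ell\lesssim\sqrt{\ell(s)x_s}/\ell_c$ for all $\ell\le\ell(s)$.

It remains to remove the phases. We use the dyadic summation familiar from Young integration [16]. Fix $I$, and put $\phi_K=e^{j\omega_{m(I)}D_K}$ for dyadic $K\subset I$. If $K^+$ denotes the right half of $K$, induction on the length gives
$$\sum_{B\subset I}\phi_B\delta_B=\phi_I\delta_I+\sum_{K\subset I,\ |K|\ge2\ell_0}(\phi_{K^+}-\phi_K)\,\delta_{K^+}.$$
At most $\ell/\ell'$ terms have $|K^+|=\ell'$, and by (6) their coefficients are at most $2\pi L^{-2}\sqrt{\ell'/\ell_c}$. Since $\ell\le\ell_c$, the Cauchy–Schwarz and triangle inequalities give
$$\sqrt{V_\ell(J)}\le\sqrt{W_\ell}+2\pi L^{-2}\sum_{\ell_0\le\ell'<\ell}\sqrt{V_{\ell'}(J)}.$$
There are at most $2L$ dyadic lengths $\ell'$. Hence $\max_\ell V_\ell(J)\le4\max_\ell W_\ell$. ∎

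**Lemma 5.** *The indices with $|e_i|\ge8\ell_0$ satisfy*
$$\frac1N\sum_{|e_i|\ge8\ell_0}\Gamma_i^2\lesssim\frac bN+\frac{b^3}{N^{5/2}}.$$

*Proof.* Each such index has $4s\le|e_i|<8s$ for exactly one $s\in\mathcal S$, which we call its scale. Let $J$ be a dyadic interval of length $x_s$ containing an index of scale $s$. Since $e_0$ and $e_N$ are $o(s)$, the interval $J$ has a neighbour on each side in $[0,1]$. Lemma 4 applies to all three intervals.

Let $i\in J$ have scale $s$. Then $\hat u_i\in u([i/N-16s,\,i/N+16s])$. The increment $\Gamma_i$ therefore splits into:

- at most two increments over parts of blocks, each bounded by $2\ell_0\mu_B$;
- at most two dyadic increments $\delta_I$ of each length in $[\ell_0,\ell(s))$;
- at most $16s/\ell(s)$ dyadic increments of length $\ell(s)$.

The number of pieces is $\lesssim s/\ell(s)$, and each block or dyadic interval is used by $\mathcal O(Ns)$ indices. By the Cauchy–Schwarz inequality and Lemma 4,
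$$\frac1N\sum_{i\in J\text{ of scale }s}\Gamma_i^2\lesssim\frac{s^2}{\ell(s)}\cdot\frac{\sqrt{\ell(s)x_s}}{\ell_c}\lesssim|J|\,\frac{s}{\ell_c\sqrt{N\ell(s)}}.$$
If $\ell(s)=s/2\le\ell_c$, the last fraction is $\lesssim(N\ell_c)^{-1/2}\lesssim b/N$. If $\ell(s)=\ell_c$, it is $\lesssim N^{-1}\ell_c^{-3/2}\lesssim b^3/N^{5/2}$, because $s\lesssim N^{-1/2}$. Summing over $J$ and over the at most $2L$ scales completes the proof. ∎

**Lemma 6.** *If a patch $P$ contains an index with $|e_i|<8\ell_0$, then $\sum_{i\in P}\Gamma_i^2\lesssim1+\sum_{i\in P}d_i^2$.*

*Proof.* Let $e$ be the value of $e_i$ at that index. Throughout $P$ we have $|e_i-e|\le\Delta:=2L^2\sqrt{\ell_1/N}=o(\ell_0)$. Put $p=g-\hat g$, and define
$$\mu=\sup_{Q(u(P)\cup\hat u(P))}|g'|,\qquad\nu=\sup_{Q(\hat u(P))}|p|,\qquad\bar d^{\,2}=\frac1{N\ell_0}\sum_{i\in P}d_i^2.$$
Then $|\Gamma_i|\le2\mu(|e|+\Delta)$ on $P$, and any $N\ell_0$ indices of $P$ include one with $|d_i|\le\bar d$. By (4), $|p(Q(\hat u_i))|\ge\nu/2$ throughout some block of $P$. Hence (8) gives
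$$\nu\le4\mu(|e|+\Delta)+2\bar d. \tag{10}$$

Choose two adjacent runs inside $u(P)$ whose images under $Q$ are within $\mathcal O(\ell_0)$ of the point where $\mu$ is attained. By (4), $g'=\varsigma\mu(1+\mathcal O(L^{-2}))$ on these images, for a fixed sign $\varsigma$. Choose $i$ and $i'$ with $|d_i|,|d_{i'}|\le\bar d$, such that $u_i$ is in the middle half of the $+$ run and $u_{i'}$ is in the middle half of the $-$ run. The points $\hat u_i$ and $\hat u_{i'}$ lie in the same respective runs. So (1) gives
$$\Gamma_i=\varsigma\mu e_i\big(1+L^{-1}+\mathcal O(L^{-2})\big),\qquad\Gamma_{i'}=\varsigma\mu e_{i'}\big(1-L^{-1}+\mathcal O(L^{-2})\big),$$
and thus $|\Gamma_i-\Gamma_{i'}|\ge\mu|e|/L-\mathcal O(\mu\Delta)$.

On the other hand, (8) and (4) give $|\Gamma_i-\Gamma_{i'}|\le\mathcal O(L^{-2})\nu+2\bar d$. Inserting (10) and absorbing the term $\mathcal O(L^{-2})\mu|e|$ yields $\mu|e|\lesssim\bar d+\mu\Delta$. Since $\mu\le2\pi b$ and $b\ell_1\le1$,
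$$\sum_{i\in P}\Gamma_i^2\lesssim N\ell_1(\bar d^{\,2}+b^2\Delta^2)\lesssim\sum_{i\in P}d_i^2+1.\qquad∎$$

**Proof of Theorem 2.** Discarding a uniformly random set of samples leaves a smaller instance of (P0), and averaging the estimate over this choice does not increase its error. So, changing $N$ and $b$ by bounded factors, we may assume that there are $N+1$ samples and that $N$ and $b$ are powers of two. If $N$ is bounded or $b>N^{5/6}$, the uniform density and the estimate $0$ suffice. Otherwise we use Section 4.

On the event of Lemma 2, the true pair and the output pair are both accepted. There are $bL$ patches, so (8) and Lemmas 5 and 6 give
$$\frac1N\sum_i|(g-\hat g)(Q(\hat u_i))|^2\lesssim\frac bN+\frac{b^3}{N^{5/2}}.$$
By (2), the points $Q(\hat u_i)$ divide $[0,1]$ into intervals of length $\lesssim1/N$. Since $g-\hat g$ is $4\pi b$-Lipschitz, $\|g-\hat g\|_2^2$ obeys the same bound, up to an additional term $\lesssim b^2/N^2$. The complementary event contributes at most $12N^{-2}$ to the expected error. ∎

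## Appendix B. Proof of Theorem 3

In this appendix, constants may depend on $\sigma,\zeta,\kappa$, but not on $f$.

**Lemma 7.** *For every density, $\mathcal R_{N,b}(f)\ge c\min\{1,b/N\}$, even if the locations are revealed.*

*Proof.* For $0\le k\le b$, consider the Fejér kernels
$$\phi_k(t)=\Big(\frac{\sin\pi(b+1)x}{(b+1)\sin\pi x}\Big)^2,\qquad x=t-\frac k{b+1}.$$
They have degree $b$ and sum to $1$, and $\phi_k(l/(b+1))=\mathbb 1\{k=l\}$. Let $\alpha^2=\min\{1,\sigma^2(b+1)/(4N)\}$ and $g_\theta=\alpha\sum_k\theta_k\phi_k\in\mathcal B_b$, for $\theta\in\{\pm1\}^{b+1}$.

On the grid $l/(b+1)$, at most two frequencies of $[-b,b]$ alias to each residue. So $\|g_\theta-g_{\theta'}\|_2^2$ is at least $2\alpha^2/(b+1)$ times the Hamming distance between $\theta$ and $\theta'$. Flipping $\theta_k$ has Kullback–Leibler divergence at most $2N\alpha^2\sigma^{-2}\int\phi_kf$, and the average of these bounds over $k$ is at most $1/2$. Now apply (T4) and Assouad's lemma. ∎

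We may assume that $\kappa\le0.09$. By Lemma 7, we may also assume that $N$ is large and $b\ge N^{3/4}$. Since $\mathcal R_{N,b}(f)$ increases with $b$, we may further assume that $b\le N^{0.9}$. Set
$$\Lambda=N^{\kappa/9},\qquad n=\lceil90/\kappa\rceil,\qquad w=1/\lceil b/\Lambda\rceil,$$
so that $\Lambda^n\ge N^{10}$. Let $\beta$ be a multiple of $4w$ with $\beta\asymp\Lambda^2Nw^2$. Then $\beta=o(1)$ and $N\beta\ge N^{0.2}$.

Divide the quantile axis into *windows* $W_k=(kw,(k+1)w]$, and let $T_k=Q(W_k)$, where $Q=F^{-1}$. We have $|T_k|\le w/\zeta$. Call window $k$ *long* if $|T_k|\ge w/2$. We first show that in a long window, a band-limited step can imitate a perfect jump.

**Lemma 8.** *For each long window there is a function $S_k$ on $[0,1]$ such that:*

*(a) $S_k=0$ to the left of $T_k$, $S_k=1$ to the right of $T_k$, and $\int|dS_k|=\mathcal O(1)$;*

*(b) $\int p(F(t))\,dS_k(t)=p(kw)$ for all polynomials $p$ of degree at most $n$;*

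*(c) if $|\alpha_k|\le1$ and $\sum_k\alpha_k=0$, then $\sum_k\alpha_kS_k$ is uniformly within $\mathcal O(N^{-10})$ of a real trigonometric polynomial of degree at most $b$.*

*Proof.* Let $K$ be the periodic probability density proportional to $(\sin\pi b't/\sin\pi t)^{4n}$, where $b'=\lfloor b/(2n)\rfloor$. Its degree is at most $b$. With $\delta=\sqrt\Lambda/b$, its mass outside $[-\delta,\delta]$ is $\mathcal O((b\delta)^{1-4n})=\mathcal O(N^{-11})$. Let $K^\circ$ be its restriction to $[-\delta,\delta]$, renormalized.

On $T_k$, use the coordinate $v=(F(t)-kw)/w\in[0,1]$. Divide $T_k$ into $2n+1$ equal pieces. Each has $v$-length at least $\zeta/(4n+2)$. By the pigeonhole principle, each of the $n+1$ odd-numbered pieces contains an interval $[z_l-\delta,z_l+\delta]$ of $v$-length $\mathcal O(\delta/w)=o(1)$.

The matrix $\big(\int v^rK^\circ(t-z_l)\,dt\big)_{0\le r,l\le n}$ is therefore within $o(1)$ of a Vandermonde matrix whose nodes are separated by at least $\zeta/(4n+2)$. Its inverse is bounded. So there are bounded weights $c_l$ for which $\sum_lc_lK^\circ(t-z_l)\,dt$ has $v$-moments $1,0,\dots,0$. Taking this measure as $dS_k$ gives (a) and (b).

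Replacing $K^\circ$ by $K$ changes $\sum_k\alpha_kS_k$ by $\mathcal O(N^{-10})$. Its derivative becomes a trigonometric polynomial of degree at most $b$ with mean $\sum_k\alpha_k=0$. This gives (c). ∎

For a function $G$ on $[0,1]$, let $\mathbb P_G$ be the law of $(G(u_i)+\varepsilon_i)_{i=1}^N$, where the $u_i$ are uniform order statistics. A signal $g$ produces the data law $\mathbb P_{g\circ Q}$.

**Lemma 9.** *Cut $[0,1]$ into segments at the points of a translate of $\beta\mathbb Z$. Let $\alpha_k$ be supported on long windows that lie in the middle halves of segments of full length $\beta$. Suppose that $|\alpha_k|\le\alpha$, where $\alpha^2\le(N^{3/2}w\Lambda^6)^{-1}$. Put*
$$g^\circ=\sum_k\alpha_kS_k,\qquad G(u)=\sum_k\alpha_k\mathbb 1\{u>kw\}.$$
*Then $\mathrm{TV}(\mathbb P_{g^\circ\circ Q},\mathbb P_G)=o(1)$.*

*Proof.* Reveal the number of samples in each segment. These counts have the same law in both experiments, and with probability $1-o(1)$ every full segment has between $N\beta/2$ and $2N\beta$ samples. Given such counts, the segments are independent, and $g^\circ\circ Q=G$ on the incomplete ones.

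Consider a full segment with $m$ samples. Rescaled to $[0,1]$, their quantiles are uniform order statistics $V_1<\dots<V_m$. Let $X,X'\in\mathbb R^m$ be the noiseless sample vectors of $g^\circ\circ Q$ and $G$.

*The means agree.* The function $B_i(v)=\Pr(V_i>v)=\Pr(\mathrm{Bin}(m,v)<i)$ is a polynomial in $v$. For $v\in[1/4,3/4]$ and complex $z$ with $|z|\le m^{-1/2}$,
$$|B_i(v+z)|\le(|v+z|+|1-v-z|)^m\le(1+8/m)^m\le e^8.$$
A window has rescaled length $w/\beta=\mathcal O(\Lambda^{-1}m^{-1/2})$. By Cauchy's estimates, on each window that is used, $B_i$ is within $\mathcal O(\Lambda^{-n})=\mathcal O(N^{-10})$ of a polynomial of degree $n$.

The mean of $S_k$ at the $i$th sample is $\int B_i\,dS_k$, with $B_i$ evaluated at the rescaled value of $F(t)$. The mean of the corresponding jump is the value of $B_i$ at the rescaled value of $kw$. Lemma 8(a) and (b) thus give $\|\mathbb EX-\mathbb EX'\|=\mathcal O(N^{-8})$.

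*The fluctuations are small.* Condition further on $\max_i|V_i-i/m|\le\Lambda/\sqrt m$. By (T3), this changes the laws and the means by less than any power of $1/N$. Each $u_i$ is now confined to an interval of length $2\beta\Lambda/\sqrt m=\mathcal O(\Lambda^2w)$, on which both functions vary by $\mathcal O(\alpha\Lambda^2)$. Hence $Y=(X-\mathbb EX)/\sigma$ satisfies $\|Y\|^2\le\rho$, where $\rho=\mathcal O(N\beta\alpha^2\Lambda^4)$. The same holds for $X'$. By the choice of $\alpha$ and $\beta$,
$$\rho^2/\beta=\mathcal O(N^3w^2\Lambda^{10}\alpha^4)=\mathcal O(\Lambda^{-2}).$$
In particular, $\rho\le1$.

Let $\tilde Y$ be an independent copy of $Y$. The $\chi^2$ divergence of the law of $X+\varepsilon$ from $\mathcal N(\mathbb EX,\sigma^2I)$ equals
$$\mathbb Ee^{\langle Y,\tilde Y\rangle}-1\le\mathbb E\langle Y,\tilde Y\rangle+\rho^2=\rho^2,$$
and likewise for $X'$. By (T4) and the triangle inequality, the squared Hellinger distance between the two experiments on this segment is $\mathcal O(\rho^2+N^{-16})$. The sum over at most $1/\beta$ segments is $o(1)$. ∎

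**Proof of Theorem 3.** We construct a staircase such that both it and a translate by about $N^{-1/2}$ jump only in long windows.

*Choice of the translation.* Let $\mathcal A$ index the long windows contained in $[\zeta/8,1-\zeta/8]$. The sets $T_k$ of windows that are not long have total length at most $1/2$. Those of windows not contained in this interval have total length at most $1/4+o(1)$. Hence $|\mathcal A|\ge\zeta/(6w)$.

Put $q=\lfloor c_1/(w\sqrt N)\rfloor$, where $c_1>0$ is a small constant fixed below. Note that $q\to\infty$. Divide all the window indices into consecutive sets of size $q$, the last possibly smaller. By the Cauchy–Schwarz inequality, at least $|\mathcal A|^2wq/2\ge|\mathcal A|\zeta q/12$ ordered pairs from $\mathcal A$ lie in a common set. At most $|\mathcal A|\zeta q/24$ of these pairs are within distance $\zeta q/50$. So there is an integer $q_*\in(\zeta q/50,q]$ with
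$$|\{k\in\mathcal A:k+q_*\in\mathcal A\}|\ge\zeta|\mathcal A|/48.$$
Averaging over the translates of $\beta\mathbb Z$ by multiples of $w$, we find one for which at least half of these windows lie in middle halves of segments. Call their index set $\mathcal C$. Then $|\mathcal C|\ge c_2/w$, with $c_2=\zeta^2/576$.

*The two signals.* Let $n_0=\lfloor c_2q_*/8\rfloor\asymp1/(w\sqrt N)$. Split $\mathcal C$, in increasing order, into groups of $2n_0$ elements, discarding any remainder. There are at least $c_2/(4n_0w)$ groups. At most $1/(wq_*)\le c_2/(8n_0w)$ of them have diameter $q_*$ or more, and we discard these. Set
$$\alpha=\min\big\{1/(2n_0),\ (N^{3/2}w\Lambda^6)^{-1/2}\big\}.$$
Each remaining group defines a bump, which jumps by $+\alpha$ at its first $n_0$ elements and by $-\alpha$ at its last $n_0$ elements. The bumps have disjoint supports. Let $G_0$ be their sum, with signs to be chosen, and let $G_1(u)=G_0(u-q_*w)$.

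Each bump is at least $\alpha n_0/2$ on at least $n_0$ windows of its own group, and its own translate vanishes on those windows. Let $\mathcal C'$ index all such windows, so that $|\mathcal C'|\ge c_2/(8w)$. Averaging over independent signs shows that some choice gives
$$\sum_{k\in\mathcal C'}\big(G_0-G_1\big)^2\big|_{W_k}\ge|\mathcal C'|\,\alpha^2n_0^2/4.$$

Replace the jumps of $G_0$ and $G_1$ by the steps $S_k$, and let $g_0,g_1$ be the trigonometric polynomials given by Lemma 8(c). On each $T_k$, these differ from the values of $G_0,G_1$ on $W_k$ by $\mathcal O(\alpha)$. Since $\alpha n_0\le1/2$ and $n_0\to\infty$, both belong to $\mathcal B_b$. Since the windows in $\mathcal C'$ are long,
$$\|g_0-g_1\|_2^2\ge c\,\alpha^2n_0^2\ge c'\min\Big\{1,\frac1{N^{5/2}w^3\Lambda^6}\Big\}\ge c'\min\Big\{1,N^{-\kappa}\frac{b^3}{N^{5/2}}\Big\}. \tag{11}$$

*The signals cannot be distinguished.* Apply Lemma 9 to $G_0$, and also to $G_1$ with the segments translated by $q_*w$. Together with Lemma 8(c), this gives $\mathrm{TV}(\mathbb P_{g_l\circ Q},\mathbb P_{G_l})=o(1)$ for $l=0,1$.

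Let $\psi$ be the increasing bijection of $[0,1]$ that equals $u+q_*w$ on $[\zeta/8,1-\zeta/8]$ and is linear on the two remaining intervals. Then $G_0=G_1\circ\psi$. For uniform $U$, the density of $\psi(U)$ is $1+\mathcal O(c_1/(\zeta\sqrt N))$. Since $\psi$ preserves order, (T4) gives $\mathrm{TV}(\mathbb P_{G_0},\mathbb P_{G_1})=\mathcal O(c_1/\zeta)$. Fix $c_1$ so that this is at most $1/4$.

The data laws of $g_0$ and $g_1$ are now within $1/2$ in total variation. Le Cam's bound, (11) and Lemma 7 prove the theorem. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The estimate $0$ has error at most $1$. For $N>2b$, fit a trigonometric polynomial of degree $b$ to the points $(i/N,y_i)$ by least squares. This is an orthogonal projection, so the discrete Parseval identity and (T1) give
$$\mathbb E\|\hat g-g\|_2^2\le\frac{(2\pi b)^2}N\sum_i\mathbb E(t_i-i/N)^2+\frac{\sigma^2(2b+1)}N=\mathcal O(b^2/N).$$

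For the lower bound, Lemma 7 covers $b=1$. For $b\ge2$, let $k=\min\{\lfloor b/2\rfloor,\lfloor\sqrt N\rfloor\}$ and $s=c_0/\sqrt N$, with $c_0$ small. Put
$$g_0(t)=\tfrac12\cos2\pi kt,\qquad\tilde g(t)=g_0(t+s\sin2\pi t).$$
This change of variable preserves order and alters the uniform density by $\mathcal O(s)$. So $\mathrm{TV}(\mathbb P_{g_0},\mathbb P_{\tilde g})=\mathcal O(c_0)$.

Let $g_1$ be the Taylor expansion of $\tilde g$ in $s$, up to order $k$. It has degree at most $2k\le b$, and
$$\|g_1-\tilde g\|_\infty\le(2\pi ks)^{k+1}/(k+1)!\le(2\pi es)^2.$$
For small $c_0$, it follows that $g_1\in\mathcal B_b$ and $\mathrm{TV}(\mathbb P_{g_0},\mathbb P_{g_1})\le1/2$. Finally, $g_1-g_0=s\,g_0'(t)\sin2\pi t+\mathcal O(k^2s^2)$ has $L^2$ norm at least $cks$. Le Cam's bound completes the proof. ∎

**Proof of Corollary 1.** The lower bound holds because the class contains $\mathcal B_b$. For the upper bound, let $b'=b+\lceil3\gamma^{-1}\log N\rceil=\mathcal O(b\log N)$. By truncation and rescaling, each signal of the class is uniformly within $\mathcal O(N^{-3})$ of an element of $\mathcal B_{b'}$. The two data laws differ by $\mathcal O(N^{-5/2})$ in total variation. The estimate in Theorem 2 is bounded by $1$, so applying that theorem with bandwidth $b'$ proves the claim. ∎
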